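\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{R-SPIDER Revisited: Accuracy and Oracle Cost from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the curvature independent guarantees of
\citet{zzs} for R-SPIDER, with their algorithm, assumptions and parameters.
A single inequality bounds a sum of two nonnegative terms: one is the accuracy
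of the output, and the other is the sampling cost. The proof needs no Lyapunov
function, no step-size condition to be solved, and no passage from the
estimated gradient back to the true one. It covers the stochastic and
finite-sum settings together and improves the constants in both.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\Mc}\ f(x)=\E_\xi[f(x;\xi)]
\end{equation}
on a Riemannian manifold $\Mc$, where each $f(\cdot;\xi)$ is geodesically
$L$-smooth and possibly nonconvex. When $\xi$ is uniform on $\{1,\dots,n\}$,
the objective is a finite sum. The main result of \citet[Theorems 1 and 2]{zzs}
is that R-SPIDER reaches $\E\|\nabla f(x)\|^2\le10\eps^2$ with
$\Oc(\eps^{-3})$ oracle calls in expectation, or with
$\Oc(n+\sqrt n\,\eps^{-2})$ calls for a finite sum, whatever the curvature and
diameter of $\Mc$.

Methods of this kind move along a recursive estimate $v_k$ of the gradient
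$g_k=\nabla f(x_k)$. The short analyses known to us take one of two routes. The
first proves descent in terms of $\|v_k\|$ and then converts the result into a
bound on $\|g_k\|$. The second proves descent in terms of both norms. Its bound
on the error $v_k-g_k$ involves earlier values of $\|v_k\|$, which must then be
cancelled by a Lyapunov function or a double sum, under a condition on the step
size.

For R-SPIDER neither the conversion nor the cancellation is needed. On every
sample path, smoothness gives
\begin{equation}\label{eq:idea}
 \underbrace{\sum_k\|g_k\|^2}_{\text{accuracy}}
 +\underbrace{\frac12\sum_k\|v_k\|^2}_{\text{cost}}
 \ \le\ 4L\,\bigl(f(x_0)-\inf f\bigr)+\sum_k\|v_k-g_k\|^2 .
\end{equation}
R-SPIDER draws a number of samples proportional to $\|v_k\|^2$. This makes each
error on the right $\Oc(\eps^2)$ in expectation, with no reference to the left
side. It also makes the second sum on the left proportional to the number of
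samples. Both conclusions of the theorem can therefore be read
off~\eqref{eq:idea}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorems 1 and 2 of \citet{zzs} using only the two steps common
to the earlier proofs, a variance recursion and a descent inequality.
Table~\ref{tab:steps} lists the steps that disappear.
\item The bound $10\eps^2$ becomes $\frac52\eps^2$ in the stochastic setting
and $2\eps^2$ for finite sums. The original oracle bounds hold even when both
evaluations in a gradient difference are charged.
\item The same two steps give both of their rates for gradient dominated
functions, from one restart scheme.
\end{itemize}

\begin{table}[ht]\centering\small
\begin{tabular}{lcccc}
\toprule
 & \makecell{Conversion from\\ $\|v_k\|$ to $\|g_k\|$}
 & \makecell{Case analysis for\\ a clipped step}
 & \makecell{Lyapunov function and\\ step-size condition}
 & \makecell{Quantity\\ bounded}\\
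\midrule
R-SPIDER \citep{zzs} & yes & no & no & $\E\|\nabla f\|^2$\\
SPIDER \citep{lodhi-spider} & yes & yes & no & $\E\|\nabla f\|$\\
PAGE \citep{li-note,lodhi-page} & no & no & yes & $\E\|\nabla f\|^2$\\
R-PAGE \citep{rpage} & no & no & yes & $\E\|\nabla f\|^2$\\
R-SPIDER (this paper) & no & no & no & $\E\|\nabla f\|^2$\\
\bottomrule
\end{tabular}
\caption{Steps used beyond a variance recursion, a summed descent inequality
and the count of samples. The three middle rows obtain the same rates for other
algorithms. The SPIDER and PAGE rows are Euclidean.}\label{tab:steps}
\end{table}

\subsection{Related Work}

\paragraph{Variance reduction in stochastic optimization.}
The recursive estimator and its variance recursion come from SARAH
\citep{sarah} and SPIDER \citep{spider}. Our descent inequality is the
polarization argument of \citet{sarah-nc}, which is also Lemma~2 of
\citet{page}. The simplest complete analyses we know are the notes on PAGE by
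\citet{li-note} and \citet{lodhi-page}, and the note on SPIDER by
\citet{lodhi-spider}. Neither of our two lemmas is a new technique. Our
contribution is the observation that, under the sampling rule of R-SPIDER, they
already finish the proof: the term that SARAH and PAGE spend on cancelling the
error is left free to count the samples.

\paragraph{Riemannian optimization.}
\citet{rsvrg} analyzed Riemannian SVRG with curvature dependent rates, and
\citet{rsrg} brought the recursive estimator to manifolds. Riemannian versions
of SPIDER are due to \citet{zzs} and, independently, \citet{zhou}. We take from
\citet{zzs} the batch size proportional to the squared step length, and the
idea of bounding its expected total by descent. A related rule appears in the
Euclidean work of \citet{arjevani}. \citet{hangao} adapt the size of the
refresh batch instead, and \citet{rpage} simplify the Riemannian theory by
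changing the algorithm to PAGE.

\section{Preliminaries}

Let $\Mc$ be a Riemannian manifold whose exponential map is defined on every
tangent vector. For $y=\Exp_x(u)$, let $\Gamma:T_x\Mc\to T_y\Mc$ denote
parallel transport along the geodesic $t\mapsto\Exp_x(tu)$. It is a linear
isometry, and it carries $u$ to the velocity of the geodesic at $y$.

\paragraph{Function classes.}
We use two standard notions.

\begin{definition}[Smoothness]
A differentiable $h:\Mc\to\mathbb R$ is geodesically $L$-smooth if
$\|\nabla h(y)-\Gamma\nabla h(x)\|\le L\|u\|$ whenever $y=\Exp_x(u)$.
\end{definition}

This is the definition of \citet{zzs}, with $u$ written for $\Exp_x^{-1}(y)$.
It implies that the derivative of $t\mapsto h(\Exp_x(tu))$ is at most
$\inner{\nabla h(x),u}+Lt\|u\|^2$ for $t\ge0$. Integrating over $[0,1]$ gives
\begin{equation}\label{eq:smooth}
  h(\Exp_x(u))\le h(x)+\inner{\nabla h(x),u}+\tfrac L2\|u\|^2 .
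\end{equation}

\begin{definition}[Gradient dominance]
With $f^*=\inf f$, we call $f$ $\tau$-gradient dominated if
$f(x)-f^*\le\tau\|\nabla f(x)\|^2$ for all $x$.
\end{definition}

One call to the incremental first-order oracle (IFO) evaluates
$\nabla f(x;\xi)$ for one sample at one point. As in \citet{zzs}, the oracle is
unbiased, $\E_\xi\nabla f(x;\xi)=\nabla f(x)$, and a sample may be used at two
points. We charge two calls for such a sample, where they charge one.

\section{Riemannian SPIDER}

\subsection{General smooth nonconvex functions}

Algorithm~\ref{alg:main} is Algorithm~1 of \citet{zzs} with their step size
$1/(2L)$ substituted. The previous step has length $d=\|v_{k-1}\|/(2L)$, so
their batch size $qL^2d^2/(2\eps^2)$ equals $q\|v_{k-1}\|^2/(8\eps^2)$. We omit
the pass $k=T$ of their pseudocode, which does not affect the output and is not
counted in their theorems.

\begin{algorithm}[ht]
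\caption{R-SPIDER$(x_0,S,q,\eps,T)$}\label{alg:main}
\begin{algorithmic}
\FOR{$k=0,\dots,T-1$}
\IF{$q$ divides $k$}
\STATE draw a batch $B$ of size $S$ and set $v_k\leftarrow\nabla f_B(x_k)$
\hfill(refresh)
\ELSE
\STATE draw a batch $B$ of size
$b_k=\ceil{\min\{n,\ q\|v_{k-1}\|^2/(8\eps^2)\}}$
\STATE $v_k\leftarrow\Gamma v_{k-1}+\nabla f_B(x_k)-\Gamma\nabla f_B(x_{k-1})$
\hfill(correction)
\ENDIF
\STATE $x_{k+1}\leftarrow\Exp_{x_k}(-v_k/(2L))$
\ENDFOR
\RETURN $\hat x$, chosen uniformly from $x_1,\dots,x_T$
\end{algorithmic}
\end{algorithm}

Here $\Gamma$ is transport along the step from $x_{k-1}$ to $x_k$, and
$\nabla f_B$ is the average gradient over $B$. In the stochastic setting
$n=\infty$. For a finite sum, a batch of size $n$ is the whole sum, as in
\citet{zzs}. All other batches consist of fresh independent samples. An empty
batch contributes zero; it occurs only if $v_{k-1}=0$, in which case
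$x_k=x_{k-1}$. We write $N$ for the total number of IFO calls.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $f(\cdot;\xi)$ is geodesically $L$-smooth. By averaging, so is $f$.
\end{assumption}
\begin{assumption}[Bounded objective]\label{a:gap}
The gap $M=f(x_0)-f^*$ is finite.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
$\E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ at every $x$.
\end{assumption}

The parameters below are those of \citet{zzs}, and like them we treat $S,q,T$
as positive integers. The bound~\eqref{eq:master} that we prove holds for all
positive integers $S,q,T$, so it also covers rounded values.

\begin{theorem}[Stochastic objective]\label{thm:stoch}
Let Assumptions \ref{a:smooth}--\ref{a:var} hold, and take
$S=2\sigma^2/\eps^2$, $q=1/\eps$, $T=4ML/\eps^2$. Then
\[
 \E\|\nabla f(\hat x)\|^2\le\tfrac52\eps^2,\qquad
 \E N\le S\ceil{T/q}+13ML/\eps^3 .
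\]
In particular, $\E N<8ML(\sigma^2+3)/\eps^3$ when $T/q$ is an integer.
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:stoch}. It consists of taking
expectations in~\eqref{eq:idea}.
\end{proof}

\begin{theorem}[Finite-sum objective]\label{thm:finite}
Let $f$ be a finite sum satisfying Assumptions \ref{a:smooth} and~\ref{a:gap},
and take $S=n$, $q=\ceil{\sqrt n}$, $T=4ML/\eps^2$. Then
\[
 \E\|\nabla f(\hat x)\|^2\le2\eps^2,\qquad
 \E N\le n+\frac{4ML(3+2\sqrt n)}{\eps^2}<n+\frac{8ML(3+\sqrt n)}{\eps^2}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:finite} substitutes these parameters into the same
inequality.
\end{proof}

Two details matter when comparing with the original statements. First,
\citet{zzs} count $T/q$ refreshes in their Theorem~1, so they also treat $T/q$
as an integer. This is unavoidable: otherwise the refresh cost $S\ceil{T/q}$
alone exceeds $8ML(\sigma^2+3)/\eps^3$ for large $\sigma$. Second, the proof of
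their Lemma~1 bounds the variance added by a correction by $\eps^2/(2q)$,
whereas the printed batch size gives $2\eps^2/q$. Inserting our
Lemma~\ref{lem:error} into their argument yields $13\eps^2$ in the stochastic
case. Theorem~\ref{thm:stoch} shows that their stated bound of $10\eps^2$ is
nevertheless true for the printed algorithm.

\subsection{Gradient-dominated functions}

\begin{assumption}\label{a:pl}
The finite sum $f$ is nonconstant and $\tau$-gradient dominated.
\end{assumption}

Put $\kappa=2L\tau$ and $T=\ceil{2\kappa\ln4}$. Fix a starting point $z_0$, a
bound $M_0\ge f(z_0)-f^*$ and an integer $q\ge1$. In stage $j=0,1,\dots$, run
Algorithm~\ref{alg:main} for $T$ iterations from $z_j$, with $S=n$ and
$\eps_j^2=2^{-j}M_0/(8\tau)$. Let $z_{j+1}$ be its last iterate $x_T$.

\begin{theorem}\label{thm:pl}
Under Assumptions \ref{a:smooth}, \ref{a:gap} and~\ref{a:pl}, we have
$\E f(z_K)-f^*\le2^{-K}M_0$ for all $K\ge0$. The expected number of IFO calls
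per stage is at most $n+48\kappa^2$ if $q=T$, and at most $n+32\kappa\sqrt n$
if $q=\ceil{\sqrt n}$.
\end{theorem}
\begin{proof}
Gradient dominance turns the descent inequality into a contraction, and the
cost bound is unchanged. Appendix~\ref{app:pl} gives the details.
\end{proof}

For $q=T$ the scheme is Algorithm~3 of \citet{zzs}, with epochs indexed as in
their proof. Charging one call per sample turns our bound into $n+24\kappa^2$,
which recovers their Theorem~4. For $q=\ceil{\sqrt n}$ we get the rate of their
Theorem~3, which they obtain by restarting from a random iterate.

\section{Discussion}

The proof uses the geometry only through~\eqref{eq:smooth} and the fact that
$\Gamma$ is a linear isometry, so curvature never enters. It uses
Assumption~\ref{a:smooth} only through the mean-square bound
$\E_\xi\|\nabla f(y;\xi)-\Gamma\nabla f(x;\xi)\|^2\le L^2\|u\|^2$ for
$y=\Exp_x(u)$, which makes $f$ smooth by Jensen's inequality. All three
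theorems therefore hold under this weaker hypothesis.

\citet{zzs} ask whether one algorithm can attain both of their gradient
dominated rates. Up to constants it can: since $2\kappa\sqrt n\le n+\kappa^2$,
a bound of $\Oc(n+\kappa\sqrt n)$ per stage is also $\Oc(n+\kappa^2)$.

\clearpage
\appendix
\begin{center}\bfseries\large Appendix\end{center}

\section{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

Write $g_k=\nabla f(x_k)$ and $e_k=v_k-g_k$. A refresh has mean squared error
at most $\nu$, where $\nu=\sigma^2/S$ in the stochastic setting and $\nu=0$ for
a finite sum with $S=n$. We begin with the error of the estimator.

\begin{lemma}\label{lem:error}
We have $\E\|e_k\|^2\le\nu+2\eps^2(k\bmod q)/q$. Hence
$\sum_{k<T}\E\|e_k\|^2\le T(\nu+\eps^2)$.
\end{lemma}
\begin{proof}
At a correction, condition on all earlier batches. This fixes $x_{k-1}$, $x_k$,
$v_{k-1}$ and $b_k$. The difference
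$D(\xi)=\nabla f(x_k;\xi)-\Gamma\nabla f(x_{k-1};\xi)$ has mean
$\bar D=g_k-\Gamma g_{k-1}$, and $\|D(\xi)\|\le\frac12\|v_{k-1}\|$ by
smoothness. If the batch is full or empty, then $e_k=\Gamma e_{k-1}$.
Otherwise $b_k\ge q\|v_{k-1}\|^2/(8\eps^2)$ and
$e_k=\Gamma e_{k-1}+\frac1{b_k}\sum_{\xi\in B}(D(\xi)-\bar D)$. The summands
are independent and centered, so all cross terms vanish and
\[
 \E[\|e_k\|^2\mid\text{past}]
 =\|e_{k-1}\|^2+\frac{\E_\xi\|D(\xi)\|^2-\|\bar D\|^2}{b_k}
 \le\|e_{k-1}\|^2+\frac{2\eps^2}{q}.
\]
Induction from the last refresh proves the first claim. The second follows
because $k\bmod q$ has average at most $q/2$ over $0\le k<T$.
\end{proof}

The descent inequality is deterministic.

\begin{lemma}\label{lem:descent}
Let $v\in T_x\Mc$, $g=\nabla f(x)$ and $y=\Exp_x(-v/(2L))$. Then
\[
 \|g\|^2+\tfrac12\|v\|^2\le4L\bigl(f(x)-f(y)\bigr)+\|v-g\|^2 .
\]
\end{lemma}
\begin{proof}
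By~\eqref{eq:smooth},
$4L(f(x)-f(y))\ge2\inner{g,v}-\frac12\|v\|^2=\|g\|^2+\frac12\|v\|^2-\|v-g\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Sum Lemma~\ref{lem:descent} over the pairs $(x,v)=(x_k,v_k)$ with $k<T$ and the
error-free pair $(x_T,g_T)$. The differences of function values telescope to at
most $M$. Taking expectations and using Lemma~\ref{lem:error},
\[
 \sum_{k\le T}\E\|g_k\|^2+\frac12\sum_{k<T}\E\|v_k\|^2
 \ \le\ R:=4LM+T(\nu+\eps^2).
\]
The first sum is at least $T\,\E\|\nabla f(\hat x)\|^2$. The second bounds the
cost, since a correction makes $2b_k\le2+q\|v_{k-1}\|^2/(4\eps^2)$ calls. Thus
\begin{equation}\label{eq:master}
 \E\|\nabla f(\hat x)\|^2\le\frac RT,\qquad
 \E N\le S\ceil{T/q}+2T+\frac{qR}{2\eps^2}.
\end{equation}
So far the parameters were arbitrary. Those of Theorem~\ref{thm:stoch} give
$\nu=\eps^2/2$ and $R=\frac52T\eps^2$. The last two terms of the cost are then
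$2T+\frac54qT\le\frac{13}4qT=13ML/\eps^3$. If $T/q$ is an integer, the first
term is $8ML\sigma^2/\eps^3$.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
Now $\nu=0$ and $R=2T\eps^2$. Since $\sqrt n\le q\le\sqrt n+1$,
\eqref{eq:master} gives $\E\|\nabla f(\hat x)\|^2\le2\eps^2$ and
$\E N\le n+nT/q+2T+qT\le n+(3+2\sqrt n)T$.
\end{proof}

\section{Proof of Theorem \ref{thm:pl}}\label{app:pl}

\begin{proof}
Lemma~\ref{lem:descent} with $v=2g$ gives
$\|g\|^2\le2L(f(x)-f^*)\le\kappa\|g\|^2$ at every $x$. As $f$ is nonconstant,
$\kappa\ge1$, and so $T\le4\kappa$.

Put $M_j=2^{-j}M_0=8\tau\eps_j^2$, and suppose that $\E f(z_j)-f^*\le M_j$,
which holds for $j=0$. Within stage $j$, let $\Delta_k=\E f(x_k)-f^*$.
Lemma~\ref{lem:error} gives $\E\|e_k\|^2\le2\eps_j^2$. By
Lemma~\ref{lem:descent} and gradient dominance,
\[
 \Delta_{k+1}\le\Bigl(1-\frac1{2\kappa}\Bigr)\Delta_k+\frac{\eps_j^2}{2L},
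 \qquad\text{so}\qquad
 \Delta_T\le e^{-T/(2\kappa)}M_j+2\tau\eps_j^2\le\frac{M_j}4+\frac{M_j}4=M_{j+1}.
\]
This proves the first claim by induction.

For the cost, apply~\eqref{eq:master} conditionally on $z_j$. We have
$\E R\le4LM_j+T\eps_j^2\le20\kappa\eps_j^2$, so the stage makes at most
$n\ceil{T/q}+8\kappa+10\kappa q$ calls in expectation. For $q=T$ this is at
most $n+48\kappa^2$. For $q=\ceil{\sqrt n}$ it is at most
$n+14\kappa\sqrt n+18\kappa\le n+32\kappa\sqrt n$.
\end{proof}

\end{document}
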